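# A Converse to Matrix Completion for Arbitrary Matrices under Random Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that a matrix of small rank fits the observed entries of a $d\times N$ matrix $\mathbf X$. What follows about $\mathbf X$? Pimentel-Alarcón and Nowak answered this question for generic $\mathbf X$. We treat an arbitrary fixed $\mathbf X$, over any field, whose entries are observed exactly and independently with probability $p$. Let $\kappa$ be the expected rank of the submatrix that keeps each row and each column with probability $p$. We prove that once $\kappa$ exceeds an absolute constant, the least rank of an exact fit lies with high probability between $c\kappa/\log\kappa$ and $8\kappa+C\log(d+N)$. Neither logarithm can be removed.**

We also show that, with high probability, every exact fit of rank $r\ge1$ equals $\mathbf X$ outside $\mathcal O(r\log(d+N)/p)$ rows and columns and $\mathcal O(r\log^2(d+N)/p^2)$ further entries. This gives a converse under coherence alone. For a real $d\times d$ matrix of rank $R$ and coherence $\mu$, $\mathcal O(\mu\sqrt{rR}\log d)$ random entries per column rule out all fits of rank $r<R$. Block matrices show that this is optimal up to the logarithm when $r\ge C\log d$.

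## I. Introduction

Incomplete datasets are routinely filled in by fitting a low-rank matrix to the available entries. The theory behind this practice starts from the premise that the $d\times N$ data matrix $\mathbf X$ has rank $r$, and shows that enough observations determine it. Such guarantees exist for generic matrices [2] and for matrices of bounded coherence $\mu$ [3, 4]. For the latter, the optimal order of $\mu r\log d$ entries per column of a square matrix was recently reached [5, 6].

A practitioner must reason in the other direction, from a low-rank fit to a conclusion about $\mathbf X$. Pimentel-Alarcón and Nowak [1] posed this converse problem. They showed that if $\mathbf X$ is generic and suitably sampled, then no matrix of smaller rank fits the observations. Ashraphijuo, Wang and Aggarwal [7] developed this approach further, also for generic data.

Genericity gives no guarantee for a particular matrix, such as a table of ratings or counts. Nor can coherence simply take its place. Consider the $d\times d$ identity, which has full rank and the smallest possible coherence. Observe each entry with probability $\ell/d$, and let $A$ index the observed diagonal entries. With probability at least $1-\ell^3/d$, no off-diagonal entry of $A\times A$ is observed. The indicator matrix of $A\times A$ then fits all the data. So the identity passes for a rank-one matrix as long as $\ell\ll d^{1/3}$, far beyond the sample size that rank-one completion requires.

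For general data, then, a sample can hide much of the rank. We would like to know how much, and how wrong a fit can be.

**Problem 1.** *For an arbitrary $\mathbf X$, find the least rank of a matrix that agrees with $\mathbf X$ on a random sample.*

**Problem 2.** *For an arbitrary $\mathbf X$, describe where a low-rank matrix that agrees with the sample can differ from $\mathbf X$.*

We solve Problem 1 up to logarithms, for exact observations sampled independently at a common rate $p$. The answer is the rank of a submatrix whose *rows and columns* are sampled at rate $p$. For Problem 2, we confine the errors of every fit to a few rows, columns and entries, in numbers that depend on the size of $\mathbf X$ only through a logarithm. These results concern which fits exist, not how to compute them.

The closest earlier work concerns the minrank of random graphs, which is essentially Problem 1 for the identity matrix. Golovnev, Regev and Weinstein [8] bounded it from below over finite fields, and Alon et al. [9] did so over all fields. They pass to a submatrix of the fit with sparse row and column bases, and [9] counts the possibilities with the zero-pattern bound of [10]. We borrow this idea, measuring sparsity relative to $\mathbf X$. Yan et al. [6] also combine the deletion of coordinates with [10], to prove uniqueness of completion when the rank is known. Our lower bound needs a further ingredient: a small set of observed entries that plays, in a general matrix, the role of the diagonal.

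Two other lines of work allow arbitrary matrices. Counting sign patterns, as in [11], bounds the number of errors of a rank-$r$ fit by about $r(d+N)/p$, which grows with the size of $\mathbf X$. Rank testing [12, 13] lets the tester choose its queries, and assumes that $\mathbf X$ either has low rank or is far from it.

*Organization of the paper*

Section II states the two theorems. Section III draws their consequences, including the converse under coherence. Section IV explains how to evaluate the answer for a given matrix and shows that the bounds are sharp. Section V contains the remaining proofs.

## II. Model and main results

Fix a field $\mathbb F$ and a matrix $\mathbf X\in\mathbb F^{d\times N}$ with $d\le N$, and put $n=d+N$. The set $\Omega$ contains each position independently with probability $p\in(0,1]$. Thus a column has $\ell=pd$ observed entries on average. Logarithms are natural, and $c,C$ denote positive absolute constants that may change between occurrences.

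A *fit* is a matrix $\mathbf Y\in\mathbb F^{d\times N}$ that equals $\mathbf X$ on $\Omega$. Write
$$\rho(\mathbf X,\Omega)=\min\{\operatorname{rank}\mathbf Y:\ \mathbf Y\text{ is a fit}\}.$$
The *random submatrix at rate $p$* is $\mathbf X[I,J]$, where each row belongs to $I$, and each column to $J$, independently with probability $p$. Empty matrices have rank zero. Define
$$\kappa_p(\mathbf X)=\mathbb E\operatorname{rank}\mathbf X[I,J].$$
Our main result compares these two quantities.

**Theorem 1.** *Let $\mathbb F$, $\mathbf X$ and $p$ be arbitrary, and let $\kappa=\kappa_p(\mathbf X)$.*

*(i) If $\kappa\ge C$, then with probability at least $1-e^{-c\kappa/p}$,*
$$\rho(\mathbf X,\Omega)\ \ge\ \frac{c\,\kappa}{\log\kappa}.$$

*(ii) With probability at least $1-n^{-2}$,*
$$\rho(\mathbf X,\Omega)\ \le\ 8\kappa+C\log n .$$

So scattered entries force nearly as much rank as a fully observed submatrix with the same number of entries per column. This holds even when $\Omega$ is too sparse to contain any large complete block. Part (i) has no dependence on $d$ or $N$.

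The second theorem keeps track of the exact rank and of the fit itself. A *line* is a row or a column, and $\mathbf Y\setminus T$ is the matrix left after deleting a set $T$ of lines. An *error* of $\mathbf Y$ is a position where it differs from $\mathbf X$.

**Definition 1** (Spread). *Let $h$ be a positive integer. A matrix $\mathbf Y$ is $h$-spread if $\operatorname{rank}(\mathbf Y\setminus T)\ge\operatorname{rank}\mathbf Y-|T|/h$ for every set $T$ of lines.*

**Theorem 2.** *Let $\mathbb F$, $\mathbf X$ and $p$ be arbitrary, and let $h=\lceil C\log(n)/p\rceil$. With probability at least $1-n^{-2}$, the following hold simultaneously for all fits $\mathbf Y$, with $r=\operatorname{rank}\mathbf Y$.*

*(i) There is a set $T$ of lines with*
$$|T|\le h\big(r-\operatorname{rank}(\mathbf Y\setminus T)\big)$$
*such that $\mathbf Y\setminus T$ has fewer than $h(|T|+1)$ errors. If $\mathbf Y$ is $h$-spread, one may take $T=\emptyset$.*

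*(ii) For every $0<\epsilon\le1$, an independent random submatrix of $\mathbf X$ at rate $\epsilon/(2h)$ has rank at most $r$ with probability at least $1-\epsilon$.*

Part (ii) is a converse with no hypothesis on $\mathbf X$. A rank-$r$ fit certifies rank at most $r$ for most submatrices with about $c\,\ell/\log n$ rows and the same fraction of the columns.

## III. What do we gain?

First, random erasures cannot hide most of the rank of any matrix by more than a logarithmic factor, as long as a constant fraction of the entries survives. Indeed, $\kappa_p(\mathbf X)\ge p^2\operatorname{rank}\mathbf X$: sampling keeps on average a fraction $p$ of a row basis, and then a fraction $p$ of a column basis of those rows. Hence, for large $R$, erasing each entry of *any* rank-$R$ matrix with probability $1/2$ leaves no fit of rank below $cR/\log R$, except with probability $e^{-cR}$.

Second, we obtain a converse in the standard model of matrix completion. Combining [1] with the coherence-based theory requires $\mathbf X$ to be generic as well as incoherent. We can now say what happens without genericity.

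A real matrix of rank $R\ge1$, with compact singular value decomposition $\mathbf U\boldsymbol\Sigma\mathbf V^{\mathsf T}$, has *coherence at most $\mu$* if the rows of $\mathbf U$ and $\mathbf V$ have squared norms at most $\mu R/d$ and $\mu R/N$, respectively.

**Corollary 1.** *Let $\mathbf X$ be real, with rank $R$ and coherence at most $\mu$, and let $1\le r<R$.*

*(i) With probability at least $1-n^{-2}$ there is no fit of rank at most $r$, provided that*
$$\ell\ \ge\ C\mu\max\Big\{r,\sqrt{rRd/N}\Big\}\log n .$$

*(ii) Put $\bar r=r\log(2r)$. If $R\ge C\bar r$ and $\ell\ge C\mu\max\{\bar r,\sqrt{\bar rRd/N}\}$, the same conclusion holds with probability at least $1-e^{-\bar r/p}$.*

*(iii) Suppose that $r\ge C\log n$ and that $d/(\mu R)$ and $N/(\mu R)$ are integers. If $\ell\le c\mu\max\{r,\sqrt{rRd/N}\}$, then some matrix of rank $R$ and coherence $\mu$ has a fit of rank at most $r$ with probability at least $1-n^{-2}$.*

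For square matrices, the cost of the converse is thus governed by the geometric mean of the fitted rank and the true rank. In the worst case, a matrix of higher rank is *harder* to tell from a rank-$r$ matrix. Since $R\le d$, part (i) can be used without knowing $R$. For example, if $N\ge d^2/r$, then $C\mu r\log n$ entries per column suffice for every $R$.

The dependence on $R$ also disappears if the fit is incoherent, which can be checked once the fit is found.

**Corollary 2.** *Let $\mathbf X\ne\mathbf 0$ be real, of any rank, with coherence at most $\mu$. Let $r\ge1$ and $\ell\ge C\mu r\log n$. With probability at least $1-n^{-2}$, every fit of rank $r$ and coherence at most $\mu$ equals $\mathbf X$.*

For square matrices this order is necessary even when the rank is known [4]. Such a guarantee is easy for a single candidate tested on held-out entries. Here it holds for all candidates at once, on the entries used to find them.

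For generic matrices the result of [1] remains sharper. It uses $\mathcal O(\max\{r,\log d\})$ entries per column when $N>r(d-r)$, whereas Theorem 2(ii) needs $\mathcal O(r\log n)$.

## IV. Solving Problem 1 for a given matrix

The quantity $\kappa_p$ has a deterministic counterpart. A *decomposition* of $\mathbf X$ consists of a set $T$ of lines, a matrix $\mathbf L$ of the same shape as $\mathbf X\setminus T$, and the set $S$ of positions where these two matrices differ. Let
$$\Phi_p(\mathbf X)=\min\big\{\operatorname{rank}\mathbf L+p|T|+p^2|S|\big\},$$
the minimum being over all decompositions. This is a variant of Valiant's matrix rigidity [14] in which whole lines may also be discarded.

**Lemma 1.** $\kappa_p(\mathbf X)\le\Phi_p(\mathbf X)\le4\kappa_p(\mathbf X)$.

*Proof.* Every decomposition satisfies
$$\operatorname{rank}\mathbf X[I,J]\le\operatorname{rank}\mathbf L+\#\{\text{sampled lines of }T\}+|S\cap(I\times J)|.\tag{1}$$
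Taking expectations gives the first inequality.

For the second we use Schur complements, as in rank testing [12, 13]. Put $f(I,J)=\operatorname{rank}\mathbf X[I,J]$. Given $I,J$, take a largest nonsingular block $\mathbf X[I_0,J_0]$ of $\mathbf X[I,J]$, and set
$$\mathbf L=\mathbf X[\cdot,J_0]\,\mathbf X[I_0,J_0]^{-1}\,\mathbf X[I_0,\cdot],\tag{2}$$
with $\mathbf L=\mathbf 0$ if the block is empty. The matrix $\mathbf Z=\mathbf X-\mathbf L$ vanishes on $I\times J$. Moreover, $f(I',J')=f(I,J)+\operatorname{rank}\mathbf Z[I',J']$ whenever $I'\supseteq I$ and $J'\supseteq J$. Define
$$A=\{i:\mathbf Z[i,J]\ne\mathbf 0\},\qquad B=\{j:\mathbf Z[I,j]\ne\mathbf 0\},$$
$$S=\{(i,j):i\notin A,\ j\notin B,\ Z_{ij}\ne0\}.$$
Then, for all $i$ and $j$,
$$f(I\cup\{i\},J\cup\{j\})-f(I,J)=\mathbf 1_A(i)+\mathbf 1_B(j)+\mathbf 1_S(i,j).$$
So $\mathbf 1_A$ and $\mathbf 1_B$ are the first differences of $f$, and $\mathbf 1_S$ is its mixed second difference.

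Now sample rows at rate $x$ and columns at rate $y$, and let $g(x,y)=\mathbb Ef(I,J)$. Differentiating the product measure gives
$$\mathbb E|A|=(1-x)g_x,\qquad\mathbb E|B|=(1-y)g_y,\qquad\mathbb E|S|=(1-x)(1-y)g_{xy}.$$
In particular, these derivatives are nonnegative. Deleting the rows $A$ and the columns $B$ gives a decomposition, so for all $x,y\in[0,1)$,
$$\Phi_p\le g+p\,g_x+p\,g_y+p^2g_{xy}.$$
Average over $[0,p]^2$. Since $g$ is nondecreasing and vanishes on the axes, each of the four terms has average at most $g(p,p)=\kappa_p$. □

Three examples show that Theorem 1 is sharp.

**Example 1.** Let $\mathbf X$ be the $d\times d$ identity, so that $\kappa=p^2d$. Join two observed diagonal indices $i,j$ if $(i,j)$ or $(j,i)$ is observed. Any proper coloring of this graph gives a fit with one all-ones block per color, as in [8, 9]. The graph is a binomial random graph of average degree $\Theta(\kappa)$. If $p\le1/2$ and $\kappa\to\infty$, its chromatic number is $\mathcal O(\kappa/\log\kappa)$ with high probability [15, Ch. 7]. Thus Theorem 1(i) is attained up to a constant.

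**Example 2.** Let $\mathbf X$ be real and $d\times d$, with algebraically independent entries. At most $2rd$ entries of a rank-$r$ matrix can be algebraically independent. Hence $\rho\ge|\Omega|/(2d)$, which is about $pd/2\ge\kappa/2$. Thus the term of order $\kappa$ in Theorem 1(ii) is needed.

**Example 3.** Take algebraically independent entries again, with $p<1$ fixed and $d=\lfloor\log N/(2\log(1/p))\rfloor$. As $N\to\infty$, at least $d$ columns are fully observed with high probability. Then $\rho=d$, while $\kappa\le pd$. Choosing $p$ small shows that no bound of the form $C\kappa+o(\log n)$ holds.

## V. Proofs

Besides Chernoff bounds, we use three published results.

**(F1)** *Base packing* [16]. A finite family of vectors contains $h$ disjoint bases of its span if deleting any $m$ of them lowers the rank by at most $m/h$.

**(F2)** *Zero patterns* [10]. Over any field, $m$ polynomials of degree at most $a$ in $v$ variables have at most $\binom{v+am}{v}$ zero patterns. The zero pattern at a point records which of the polynomials vanish there.

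**(F3)** *Concentration* [17, Thms. 3.1 and 6.12]. Let $Z\ge0$ be a function of a random set whose elements are included independently. Suppose that deleting one element always lowers $Z$ by $0$ or $1$, and that at most $aZ$ elements lower it. Then $\operatorname{Var}Z\le a\,\mathbb EZ$. If $a=1$, then also $\mathsf P(Z\le\mathbb EZ/2)\le e^{-\mathbb EZ/8}$.

The first two lemmas adapt the method of [8, 9]. Every matrix has a spread part, this part has bases with few errors, and those bases leave few possibilities for the other errors.

**Lemma 2.** *Let $h$ be a positive integer.*

*(i) Every $\mathbf Y$ has a set $T$ of lines such that $\mathbf Y\setminus T$ is $h$-spread and $|T|\le h(\operatorname{rank}\mathbf Y-\operatorname{rank}(\mathbf Y\setminus T))$.*

*(ii) An $h$-spread matrix has $h$ disjoint row bases and $h$ disjoint column bases. If it has $t$ errors, then some row basis and some column basis each contain at most $t/h$ errors.*

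*Proof.* For (i), choose $T$ to minimize $\operatorname{rank}(\mathbf Y\setminus T)+|T|/h$. Comparison with the supersets of $T$ shows that $\mathbf Y\setminus T$ is $h$-spread, and comparison with the empty set bounds $|T|$. Part (ii) follows from (F1) and averaging. □

The *cross* of $(I,J)$ is the set of positions lying in a row of $I$ or a column of $J$. We write $E(\mathbf Y)$ for the set of errors of $\mathbf Y$. Recall that if the rows $I$ and the columns $J$ span the row and column spaces of $\mathbf Y$, then $\operatorname{rank}\mathbf Y[I,J]=\operatorname{rank}\mathbf Y$. The next two lemmas apply equally to any submatrix of $\mathbf X$.

**Lemma 3.** *Fix $I,J$, an integer $s\ge0$, a set $D$ of at most $v$ positions in the cross of $(I,J)$, and a set $\Gamma$ of positions. Let $\mathbf Y$ range over the matrices with $\operatorname{rank}\mathbf Y=\operatorname{rank}\mathbf Y[I,J]=s$ whose errors in the cross all lie in $D$. Then $E(\mathbf Y)\cap\Gamma$ takes at most $\binom{v+(s+1)|\Gamma|}{v}$ values.*

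*Proof.* Let $\mathbf X_z$ be $\mathbf X$ with its entries in $D$ replaced by variables $z$. Let $\mathbf G$ and $\mathbf H$ be $s\times|I|$ and $|J|\times s$ matrices of new indeterminates. Over the field $\mathbb F(\mathbf G,\mathbf H)$, define
$$f_{ij}(z)=\det\begin{bmatrix}\mathbf G\,\mathbf X_z[I,J]\,\mathbf H&\mathbf G\,\mathbf X_z[I,j]\\ \mathbf X_z[i,J]\,\mathbf H&X_{ij}\end{bmatrix}.$$
This polynomial has degree at most $s+1$.

Substitute the entries of $\mathbf Y$ for $z$, so that $\mathbf X_z=\mathbf Y$ on the cross. With $Y_{ij}$ in the corner, the displayed matrix would factor through $\mathbf Y$ and be singular. Therefore
$$f_{ij}(z)=(X_{ij}-Y_{ij})\det\big(\mathbf G\,\mathbf Y[I,J]\,\mathbf H\big).$$
The last determinant is nonzero, because $\mathbf G$ and $\mathbf H$ can be specialized to select a nonzero $s\times s$ minor. So $E(\mathbf Y)\cap\Gamma$ is determined by the zero pattern of $(f_{ij})_{(i,j)\in\Gamma}$, and (F2) applies. □

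Naming the bases of $\mathbf Y$ directly would cost a factor of about $n^{2s}$, which is too much for Theorem 2. We avoid this cost by describing $\mathbf Y$ relative to one reference matrix.

**Lemma 4.** *For integers $t\ge h\ge1$, the $h$-spread matrices with exactly $t$ errors have at most $n^{C_1t/h}$ distinct error sets, where $C_1$ is an absolute constant.*

*Proof.* There is only one matrix of rank zero. Fix a rank $s\ge1$ that occurs among these matrices, and fix one of them, $\mathbf Y_0$, with that rank. Take disjoint row bases $I_1,\dots,I_h$ and disjoint column bases $J_1,\dots,J_h$ of $\mathbf Y_0$. In particular, $h\le n$.

Let $\mathbf Y$ be any $h$-spread matrix with rank $s$ and $t$ errors. It differs from $\mathbf Y_0$ in at most $2t$ positions. For uniformly random $a,b$, the cross of $(I_a,J_b)$ contains on average at most $2t/h$ errors of $\mathbf Y$. The block $I_a\times J_b$ contains on average at most $2t/h^2$ positions where $\mathbf Y\ne\mathbf Y_0$. So for some $a,b$, both counts are at most $4t/h$, and then
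$$\operatorname{rank}\mathbf Y[I_a,J_b]\ge s-4t/h .$$

Take the bases of $\mathbf Y$ with few errors given by Lemma 2(ii). Adding at most $4t/h$ of their rows to $I_a$, and at most $4t/h$ of their columns to $J_b$, gives sets $I,J$ that span the rows and columns of $\mathbf Y$. The set $D$ of errors in their cross has size at most $v=\lceil6t/h\rceil$.

There are at most $n^3$ choices of $(s,a,b)$, at most $(n+1)^{2v}$ choices of added lines, and at most $(n^2+1)^v$ choices of $D$. Given these, Lemma 3, with $\Gamma$ the set of all positions, leaves at most $(n^3+1)^v$ error sets. Since $t/h\ge1$, the total is at most $n^{C_1t/h}$. □

*Proof.* (Theorem 2) Call a set $T$ of lines *bad* if some $h$-spread matrix agrees with $\mathbf X\setminus T$ on its observed entries and has at least $h(|T|+1)$ errors. A fixed set of $t$ positions avoids $\Omega$ with probability at most $e^{-pt}$. By Lemma 4, some $T$ is bad with probability at most
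$$\sum_{m\ge0}n^m\sum_{h(m+1)\le t\le n^2}n^{C_1t/h}e^{-pt}\ \le\ \sum_{m\ge0}n^{m+2-C(m+1)/2}\ \le\ n^{-2},$$
provided that $C\ge2C_1$ is large enough.

Suppose that no set is bad. Then (i) holds with the set $T$ from Lemma 2(i), or with $T=\emptyset$ when $\mathbf Y$ is $h$-spread.

For (ii), let $u=r+1-\operatorname{rank}(\mathbf Y\setminus T)$. The decomposition with $\mathbf L=\mathbf Y\setminus T$ has $|T|\le hu$ and $|S|\le h^2u$. At rate $\epsilon/(2h)$, the last two terms of (1) have total expectation at most $\epsilon u$. The rank of the submatrix can exceed $r$ only if their sum is at least $u$. Markov's inequality finishes the proof. □

For Theorem 1(i) we cannot afford a union bound over the lines of $\mathbf X$. Instead we spend part of the sample on a small pool of entries, rich enough that Gaussian elimination can always continue inside it. The rest of the sample controls the errors on the lines of the pool. Elimination can then be steered around those errors. A *matching* is a set of positions no two of which share a line.

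*Proof.* (Theorem 1(i)) Take $\kappa$ larger than a suitable absolute constant, and put
$$h=\Big\lceil\frac{1000\log\kappa}{p}\Big\rceil,\qquad r=\Big\lfloor\frac{\kappa}{200\,ph}\Big\rfloor,\qquad k=\frac{\kappa^2}{p}.$$
Then $r\ge\max\{1,c\kappa/\log\kappa\}$, $2(r+1)\le\kappa$, and
$$\frac{\kappa}{400p}\le hr\le\frac{\kappa}{200p}.\tag{3}$$
We show that no fit has rank at most $r$.

**Step 1: the pool.** Let $W$ be the set of positions of a largest nonsingular block of the random submatrix at rate $p$, chosen by a fixed rule. Let $K$ be the order of this block, so that $\mathbb EK=\kappa$. Only the deletion of one of its $2K$ lines can lower $K$. Hence (F3) gives $\mathbb EK^2\le\kappa^2+2\kappa\le2\kappa^2$. A given line meets $W$ with probability at most $p$, and a given position $e$ lies in $W$ with probability $\pi_e\le p^2$.

Let the *pool* $\Pi$ contain each position $e$ independently with probability $\pi_e/(4p)\le p/4$. Let $\Omega'$ be an independent sample of positions at rate $p/2$. We may couple these sets with $\Omega$ so that $\Pi\cup\Omega'\subseteq\Omega$. Since $\mathbb E|\Pi|=\mathbb EK^2/(4p)\le k/2$, we have $|\Pi|\le k$ except with probability $e^{-k/6}$.

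Call a matching $Q$ a *pivot set* if the square block of $\mathbf X$ on its rows and columns is nonsingular. The empty set is a pivot set. Let $E_Q$ consist of the positions $e\notin Q$ for which $Q\cup\{e\}$ is again a pivot set. By the Schur complement formula, $E_Q$ is the support of $\mathbf X-\mathbf L_Q$, where $\mathbf L_Q$ is the matrix (2) built from the block of $Q$. We claim that, except with probability $e^{-\kappa/(256p)}$:

> **(P)** For every pivot set $Q\subseteq\Pi$ with $|Q|\le r$, the set $\Pi\cap E_Q$ contains a matching of size greater than $\kappa/(32p)$.

First fix any pivot set $Q$ with $|Q|\le r$. On $W$, the matrix $\mathbf X-\mathbf L_Q$ has rank at least $K-r$. Expanding a nonzero minor shows that $W\cap E_Q$ contains a matching $M(W)$ of size at least $K-r$. Put
$$x_e=\frac{\mathsf P(e\in M(W))}{4p}\le\frac{\pi_e}{4p}.$$
These numbers vanish outside $E_Q$ and sum to at most $1/4$ on each line. Their total is at least $(\kappa-r)/(4p)\ge\kappa/(8p)$.

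Thin $\Pi$ so that each $e$ is present independently with probability $x_e$. With probability at least $x_e/2$, the position $e$ is present and is alone in its row and column. Such positions form a matching. So the largest size $\nu_Q$ of a matching in $\Pi\cap E_Q$ has mean at least $\kappa/(16p)$. By (F3) with $a=1$,
$$\mathsf P\big(\nu_Q\le\kappa/(32p)\big)\le e^{-\kappa/(128p)}.$$

Since $Q$ and $E_Q$ are disjoint, this event is independent of the event $Q\subseteq\Pi$. Furthermore,
$$\sum_{|Q|\le r}\mathsf P(Q\subseteq\Pi)\le(1+\mathbb E|\Pi|)^r\le k^r\le e^{3r\log(\kappa)/p}\le e^{\kappa/(256p)}.$$
Summing over $Q$ proves the claim.

**Step 2: errors on the lines of the pool.** Condition on a pool with $|\Pi|\le k$ that satisfies (P). Let $\mathbf X'$ be the submatrix of $\mathbf X$ on the rows and columns that meet $\Pi$. It has at most $k$ of each. In this step all samples are restricted to $\mathbf X'$.

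Let $\mathcal E$ be the family of error sets of size at least $h^2r$ that arise as follows: delete a set $T$ of at most $hr$ lines, and compare $\mathbf X'\setminus T$ with an $h$-spread matrix of rank at most $r$. We show that, with high probability, $\Omega'$ meets every member of $\mathcal E$.

Fix a set $\Gamma$ of at most $2pk^2$ positions and a size $t\ge h^2r$. We count the intersections $E\cap\Gamma$ over $E\in\mathcal E$ with $|E|=t$. Put $v=\lceil2t/h\rceil$, so that $2hr\le v\le3t/h$ and $v\ge1/p$. By Lemmas 2(ii) and 3, such an intersection is specified by four choices:

1. the set $T$, which has at most $v$ of the at most $2k$ lines;
2. a row basis and a column basis, which together have at most $2r\le v$ of these lines;
3. the errors in their cross, which are at most $v$ of its at most $2rk$ positions;
4. one of at most $\binom{v+(r+1)|\Gamma|}{v}$ patterns.

Each choice has at most $\binom{v+m}{v}\le(e(1+m/v))^v$ possibilities, for some $m$ with $m/v\le pm\le\kappa^5$. The number of intersections is therefore at most
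$$\kappa^{24v}\le\kappa^{72t/h}\le2^{pt/8}.\tag{4}$$

We now use the double sampling argument of [18]. Let $\Omega''$ be an independent copy of $\Omega'$, and put $\Gamma=\Omega'\cup\Omega''$. For any fixed $E\in\mathcal E$, a Chernoff bound gives $|E\cap\Omega''|\ge p|E|/4$ with probability at least $1/2$. Hence
$$\mathsf P(\exists E\in\mathcal E:E\cap\Omega'=\emptyset)\le2\,\mathsf P\big(\exists E\in\mathcal E:\ E\cap\Omega'=\emptyset,\ |E\cap\Gamma|\ge p|E|/4\big).$$
We have $|\Gamma|\le2pk^2$ except with probability $e^{-pk^2/3}$. Given $\Gamma$, its elements lie outside $\Omega'$ independently, each with probability at most $1/2$. By (4), the right side is at most
$$2e^{-pk^2/3}+2\sum_{h^2r\le t\le k^2}2^{pt/8}\,2^{-pt/4}\ \le\ e^{-\kappa/p}.$$
The last inequality holds for large $\kappa$ because $ph^2r\ge2\kappa\log(\kappa)/p$ by (3), while $\log k\le3\log(\kappa)/p$.

**Step 3: elimination.** Suppose that $\Omega'$ meets every member of $\mathcal E$, and that some fit has rank at most $r$. Let $\mathbf Y$ be its restriction to the positions of $\mathbf X'$. Lemma 2(i) gives a set $T$ of at most $hr$ lines such that $\mathbf Y\setminus T$ is $h$-spread. The error set $E$ of $\mathbf Y\setminus T$ avoids $\Omega'$, so $|E|<h^2r$. Call a line *heavy* if it contains more than $h$ positions of $E$. There are at most $2hr$ heavy lines.

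Starting from the empty set, we grow a pivot set $Q\subseteq\Pi$ with two properties: none of its lines is heavy or in $T$, and its block contains no error. Suppose that $|Q|\le r$. Forbid a line if it is in $T$, is heavy, or crosses a line of $Q$ at a position of $E$. By (3), the number of forbidden lines is at most
$$hr+2hr+2hr\le\frac{\kappa}{40p}.$$
Each forbidden line contains at most one position of the matching in (P). So some $e\in\Pi\cap E_Q$ lies on no forbidden line.

Add $e$ to $Q$. The position $e$ is not an error, because it is observed. The other new positions of the block are not errors, because the lines of $e$ were not forbidden. So both properties persist.

After $r+1$ steps, $\mathbf Y$ equals $\mathbf X$ on a nonsingular block of order $r+1$. This contradicts $\operatorname{rank}\mathbf Y\le r$. The total failure probability is at most
$$e^{-k/6}+e^{-\kappa/(256p)}+e^{-\kappa/p}\le e^{-c\kappa/p}.\qquad\square$$

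The upper bound turns a decomposition into a fit.

*Proof.* (Theorem 1(ii)) Take a decomposition $(T,\mathbf L,S)$ attaining $\Phi_p$. No line contains more than $1/p$ positions of $S$, since moving such a line into $T$ would lower the cost. Let $T_1$ and $T_2$ be the rows and the columns in $T$. Extend $\mathbf L$ by zeros and write $\mathbf X=\mathbf L+\mathbf Z_1+\mathbf Z_2$, where $\mathbf Z_1$ is supported on $S$ and the rows $T_1$, and $\mathbf Z_2$ on the columns $T_2$.

Let $A$ be the set of rows that lie in $T_1$ or contain an observed position of $S$. Every observed entry of $\mathbf Z_1$ outside these rows is zero. For a column $j$, let $A_j=\{i\in A:(i,j)\in\Omega\}$. Then $|A_j|$ is a sum of independent indicators, one for each row, and its mean is at most
$$m=p|T_1|+1+p^2|S|.$$
The middle term accounts for the positions of $S$ in column $j$ itself. A Chernoff bound gives $|A_j|\le2m+3\log n$ except with probability $n^{-3}$.

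Let $w=\max_j|A_j|+\lceil\log_2n\rceil$. Choose independent uniform vectors $\mathbf u_i\in\{0,1\}^w$ for $i\in A$, and put $\mathbf u_i=\mathbf 0$ otherwise. An $a$-dimensional subspace of $\mathbb F^w$ projects injectively onto some $a$ coordinates, so it contains at most $2^a$ vectors of $\{0,1\}^w$. Hence $(\mathbf u_i)_{i\in A_j}$ is linearly dependent with probability less than $1/n$. Some choice therefore makes all $N$ of these families independent.

We can then solve $\mathbf u_i^{\mathsf T}\mathbf v_j=(\mathbf Z_1)_{ij}$, $i\in A_j$, for each $\mathbf v_j$. This fits $\mathbf Z_1$ with rank at most $w$. The transposed argument fits $\mathbf Z_2$, with $m=p|T_2|$. A union bound over the $n$ lines shows that, with probability at least $1-n^{-2}$,
$$\rho(\mathbf X,\Omega)\le\operatorname{rank}\mathbf L+2p|T|+2p^2|S|+C\log n\le2\Phi_p+C\log n .$$
Lemma 1 completes the proof. □

Both corollaries rest on the following consequence of coherence.

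**Lemma 5.** *If a real matrix $\mathbf X$ has rank $R$ and coherence at most $\mu$, then every decomposition satisfies*
$$R\le\operatorname{rank}\mathbf L+\frac{\mu R}{d}|T|+\frac{\mu^2R^2}{dN}|S|.\tag{5}$$
*Consequently, for $0<q\le1$,*
$$\Phi_q(\mathbf X)\ge\min\Big\{R,\ \frac{qd}{\mu},\ \frac{q^2dN}{\mu^2R}\Big\}.\tag{6}$$

*Proof.* Choose a set $I$ of $R$ rows with probability $\det(\mathbf U[I,\cdot])^2$. By the Cauchy–Binet formula these probabilities sum to one, and $\mathsf P(i\in I)=\|\mathbf U[i,\cdot]\|^2\le\mu R/d$. Choose $J$ independently from $\mathbf V$ in the same way. The block $\mathbf X[I,J]$ is always nonsingular, so taking expectations in (1) gives (5). To obtain (6), multiply (5) by $\min\{1,\,qd/(\mu R),\,q^2dN/(\mu R)^2\}$. □

*Proof.* (Corollary 1) For (i), assume the event in Theorem 2 and put $q=1/(2h)$. A fit $\mathbf Y$ of rank at most $r$ gives a decomposition with $\mathbf L=\mathbf Y\setminus T$. Writing $r'=\operatorname{rank}\mathbf L$, we get
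$$\Phi_q(\mathbf X)\le r'+\frac{|T|}{2h}+\frac{|T|+1}{4h}\le r'+\tfrac34(r-r')+\tfrac14<r+1.$$
But $qd\ge c\,\ell/\log n$, so (6) and the hypothesis on $\ell$ give $\Phi_q(\mathbf X)\ge r+1$. Hence no such fit exists.

For (ii), Lemma 1 and (6) give $\kappa_p(\mathbf X)\ge C\bar r/4$. When $C$ is large enough, the lower bound in Theorem 1(i) exceeds $r$, and its failure probability is at most $e^{-\bar r/p}$.

For (iii), let $\mathbf X$ be block diagonal with $R$ all-ones blocks of size $\frac d{\mu R}\times\frac N{\mu R}$, padded with zeros. It has rank $R$ and coherence $\mu$. Take $\mathbf L=\mathbf 0$, and put either all nonzero rows into $T$ or all nonzero positions into $S$. This gives
$$\kappa_p(\mathbf X)\le\Phi_p(\mathbf X)\le\min\Big\{\frac\ell\mu,\ \frac{\ell^2N}{\mu^2Rd}\Big\}\le cr .$$
With suitable constants, Theorem 1(ii) now yields a fit of rank at most $r$. □

*Proof.* (Corollary 2) Assume the event in Theorem 2. The hypothesis on $\ell$ ensures that $2h\le d/(\mu(r+1))$. Let $\mathbf Y$ be a fit of rank $r$ and coherence at most $\mu$. Inequality (5), applied to $\mathbf Y$ with $S=\emptyset$, shows that $\mathbf Y$ is $h$-spread. So $\mathbf Y$ has fewer than $h$ errors.

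Let $T$ consist of all rows and columns that contain an error. Then $|T|<d/(\mu(r+1))$, and (5) applied to $\mathbf Y$ shows that $\mathbf X\setminus T=\mathbf Y\setminus T$ has rank $r$. Applied to $\mathbf X$, with $R=\operatorname{rank}\mathbf X$, the same inequality gives $R<r+R/(r+1)$. Hence $R<r+1$, and so $R=r$.

Choose a nonsingular $r\times r$ block of $\mathbf X\setminus T$. The matrices $\mathbf X$ and $\mathbf Y$ both have rank $r$, and they agree on the cross of this block. Both therefore equal the matrix (2). □

## VI. Conclusions

Under independent uniform sampling of exact entries, the converse to matrix completion has an answer for every matrix and every field. Up to a logarithmic factor and a logarithmic additive term, the least rank that explains the sample is the rank of a random submatrix at the same rate. By Lemma 1, rank can escape detection only by being concentrated in a few lines or a few entries, up to those same logarithms. For incoherent square matrices, about $\mu\sqrt{rR}$ entries per column, times a logarithm, prevent a rank-$R$ matrix from passing for one of rank $r$.

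Two questions remain open. Examples 1 and 2 show that $\kappa_p$ alone cannot determine the least rank to within a constant factor, and we do not know a formula that does. Our arguments also use exact agreement, so fits that match the data only approximately will need further ideas.
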